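# A Causal Semantics for the SHAP-Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that SHAP-scores can be read as probabilities of intervention. Take any classifier over $n$ independent binary features and a random rejected entity, and flip each feature that has a positive score $a$ with probability $1-e^{-a}$. This reverses the outcome at least $1/e$ times as often as redrawing the entire entity, yet it changes at most $\sqrt n$ features on average. We prove the result for all finite domains, use it to characterize the Shapley weights, bound the contingency sets of actual causes by the negative scores, and give versions for correlated features.

## 1 Introduction

A customer whose loan was denied by a classifier is often shown a list of features with numerical scores. The customer will read the list causally: had the highly scored features been different, the loan might have been granted. It is therefore important to know whether this reading is justified.

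Bertossi, Li, Schleich, Suciu and Vagena [1] compared two scores. The RESP-score is built from actual causes and their contingency sets [2, 3]. The widely used SHAP-score [4] is built from a cooperative game. They found that one of the $n$ levels of SHAP is a counterfactual quantity. They concluded that the score as a whole lacks a causal semantics, and pointed to its negative values as a symptom. Later work reinforced this view. SHAP may rank an irrelevant feature above relevant ones [5], and may cite reasons on which the customer cannot act [6]. At a fixed entity it may be no better than guessing for inferring the local behavior of the model [7].

This paper has three aims. First, we prove that SHAP does have a causal semantics, for *every* classifier, on average over the population. The scores are used as rates, and the features are changed independently and simultaneously, without consulting the classifier again. Second, we relate SHAP to RESP. The negative scores turn out to bound the size of the contingency sets, with equality for all counting rules. Third, we carry the guarantee from the product space to probability spaces with correlations.

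Letting Shapley values guide changes to an entity is not a new idea. Albini et al. [8] evaluate experimentally changes proportional to the positive scores. You et al. [9] sample features according to their scores in order to sparsify a given counterfactual. The closest theoretical connection that we know of [10] identifies a variant of SHAP with the normalized frequency of a feature in maximally sparse counterfactuals, which must be supplied as the background data. Other work relates SHAP to abductive explanations [11], or shows that features with small aggregate scores can be discarded [12]. We know of no earlier lower bound, valid for all classifiers, on the probability that acting on a SHAP-explanation changes the outcome.

Etesami et al. [13] find counterfactuals at distance $O(\sqrt n)$ in product spaces with a dedicated algorithm, which visits the features one by one and recomputes expectations as it goes. Their distance bound is better than ours when acceptance is rare or a small failure probability is required. Our subject is what a standard explanation already contains.

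Our main tool is a covering inequality. Its proof is a discrete analogue of Cabré's proof of the isoperimetric inequality by the Alexandrov–Bakelman–Pucci method [14], and uses a randomly perturbed maximization, as in [15]. The potential function that it maximizes is due to Hart and Mas-Colell [16].

Our contributions are as follows:

- We define the SHAP-intervention and prove a guarantee that depends neither on the number of features nor on the form of the classifier; Sec. 3.
- We show that a bounded number of rounds reverses almost all rejections, and we bound the contingency sets by the scores; Sec. 4.
- We show that the Shapley weights are the cheapest ones with this guarantee, and that the top-ranked features alone do not provide it; Sec. 5.
- We treat Markov networks, Ising models and structural causal models; Sec. 6.

## 2 Problem Definition

An *entity* $x=\langle x_1,\dots,x_n\rangle$ gives each feature $F_i$ a value in a finite domain $D_i$. We write $x[i:=v]$ for the result of setting $F_i$ to $v$. A *classifier* $L$ maps entities to $\{0,1\}$. An entity is *rejected* if $L(x)=1$ and *accepted* otherwise. For a real number $a$, let $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

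The population is a probability space $\Omega$ on entities. Until Sec. 6 it is a *product space*, $p(x)=\prod_i p_i(x_i)$, with all $p_i(v)>0$. Let
$$\mu=\mathbf E[L],\qquad \alpha=1-\mu ,$$
and assume $0<\mu<1$. Thus $\alpha$ is the acceptance rate and $\mathrm{Var}(L)=\mu\alpha$. We write $\mathbf E_{\rm rej}$ for the expectation over $x\sim\Omega$ conditioned on $L(x)=1$.

We recall the scores from [1]. Let $P_if$ be the conditional expectation of a function $f$ given all features except $F_i$. Then
$$\mathrm{COUNTER}(x,F_i)=L(x)-P_iL(x).$$

Let $x$ be rejected. The feature $F_i$ is an *actual cause* with *contingency* $(\Gamma,\mathbf w)$, where $F_i\notin\Gamma$, if $x'=x[\Gamma:=\mathbf w]$ is rejected and $x'[i:=v]$ is accepted for some $v$. The score $\mathrm{RESP}(x,F_i)$ is the largest value of $\mathrm{COUNTER}(x',F_i)/(1+|\Gamma|)$ over the contingencies of $F_i$ of minimum size. It is $0$ if there are none.

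Finally, let $L_S(x)=\mathbf E[L(z)\mid z_S=x_S]$. The SHAP-score is the sum over $\ell=0,\dots,n-1$ of the levels
$$\mathrm{SHAP}(x,F_i,\ell)=\frac{\ell!\,(n-\ell-1)!}{n!}\sum_{S\subseteq[n]\setminus\{i\},\ |S|=\ell}\big(L_{S\cup\{i\}}(x)-L_S(x)\big).$$
Equivalently, it is the average increment of $L_S(x)$ due to $F_i$ when the features are added to $S$ in a random order. Hence
$$\sum_i\mathrm{SHAP}(x,F_i)=L(x)-\mu. \tag{1}$$

Redrawing *all* features of a rejected entity reverses the outcome with probability $\alpha$. We ask whether the SHAP-scores point to a *small* change that is comparably effective.

## 3 The SHAP-Intervention

**Definition 3.1.** The *rate* of the value $v$ for the feature $F_i$ at $x$, and the total rate of $F_i$, are
$$r_i(x,v)=p_i(v)\big(\mathrm{SHAP}(x,F_i)-\mathrm{SHAP}(x[i:=v],F_i)\big)^+,\qquad R_i(x)=\sum_v r_i(x,v).$$
The *SHAP-intervention* of intensity $s>0$ changes each feature $F_i$ independently with probability $1-e^{-sR_i(x)}$. If $F_i$ is changed, its new value is $v$ with probability $r_i(x,v)/R_i(x)$. We write $K_s(x,y)$ for the probability that the result is $y$.

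For an illustration, suppose that Bob was denied a loan. The intervention may move his income only to a bucket in which income would receive less blame, and it prefers buckets that are common in the population. For a binary feature we will see that
$$R_i(x)=\mathrm{SHAP}(x,F_i)^+ .$$
So with binary features the intervention needs nothing but the $n$ numbers that were shown to Bob.

Let $\sigma_s$ be the probability that the intervention turns a random rejected entity into an accepted one. Let $B=\mathbf E_{\rm rej}\sum_iR_i(x)$. Our main result is the following.

**Theorem 3.2.** *For every product space, every classifier and every $s>0$:*

*(a) $\sigma_s\ge s\,e^{-s}\,\alpha$. In particular, $\sigma_1\ge\alpha/e$.*

*(b) The expected number of changed features is at most $sB$, and*
$$B\le\min\Big\{\sqrt{n\alpha},\ \sum_i\mathbf E_{\rm rej}\,\mathrm{COUNTER}(x,F_i)\Big\}.$$

The difficulty is that about $\sqrt n$ features may change at once. All rates are computed at $x$, while the classifier may react to combinations of changes in an arbitrary way. We will not track these interactions. Instead, we fix the result $y$ and search for an entity from which it could have come.

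We start with a known fact: the SHAP-score of $L$ is the COUNTER-score of another function. Let $x^t$ be obtained from $x$ by keeping each feature with probability $t$ and otherwise redrawing it from $p_i$, independently. Define the *potential*
$$\Phi(x)=\int_0^1\frac{M_t(x)-\mu}{t}\,dt,\qquad\text{where } M_t(x)=\mathbf E\,L(x^t).$$
The integrand is a polynomial in $t$, because $M_0=\mu$.

**Lemma 3.3** (cf. [16, 17]). *We have $\mathrm{SHAP}(x,F_i)=\Phi(x)-P_i\Phi(x)$, and*
$$\Phi(x)-\Phi(x[i:=v])=\int_0^1\mathbf E\big[L(x^t[i:=x_i])-L(x^t[i:=v])\big]\,dt. \tag{2}$$

*Proof.* We have $M_t=\sum_St^{|S|}(1-t)^{n-|S|}L_S$, and $P_iL_S=L_{S\setminus\{i\}}$ by independence. Therefore
$$\frac{M_t-P_iM_t}{t}=\sum_{S\not\ni i}t^{|S|}(1-t)^{n-1-|S|}\,(L_{S\cup\{i\}}-L_S).$$
Integrating over $t$ gives the Shapley weights. For (2), use the same coins and redrawn values for $x$ and $x[i:=v]$. The results can differ only if $F_i$ is kept, which has probability $t$. ∎

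Since $P_i\Phi$ does not depend on $F_i$, we obtain
$$r_i(x,v)=p_i(v)\big(\Phi(x)-\Phi(x[i:=v])\big)^+.$$
Define also $I_i(x)=\sum_vp_i(v)\big(\Phi(x[i:=v])-\Phi(x)\big)^+$. Then
$$R_i(x)-I_i(x)=\mathrm{SHAP}(x,F_i). \tag{3}$$
For a binary feature at most one of $R_i(x),I_i(x)$ is non-zero, which gives $R_i=\mathrm{SHAP}^+$.

**Lemma 3.4** (Covering). *There is a function $J(x,y)\ge0$ such that, for all entities $x,y$,*
$$\sum_{x'}J(x',y)=p(y)\qquad\text{and}\qquad J(x,y)\le p(x)\,e^{s(L(x)-\mu)}\,K_s(x,y).$$

*Proof.* Fix $y$. We put a random price on every deviation from $y$. Let $\theta_i(y_i)=0$. For $v\ne y_i$, let $\theta_i(v)$ be exponentially distributed with rate $sp_i(v)$, all independently. Let $X$ be an entity that maximizes
$$\Phi(x)-\sum_i\theta_i(x_i),$$
with ties broken in a fixed order. Set $J(x,y)=p(y)\Pr[X=x]$. The first property holds because a maximizer always exists.

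For the second, fix $x$ and write $\delta_i(v)=\Phi(x[i:=v])-\Phi(x)$. If $X=x$, then no change of a single feature improves the objective. Thus, for every $i$, the event
$$G_i:\qquad \theta_i(v)\ge\theta_i(x_i)+\delta_i(v)\quad\text{for all }v\in D_i$$
occurs. The event $G_i$ involves only the prices of $F_i$, so $G_1,\dots,G_n$ are independent.

Let $k_i$ be the probability that the intervention at $x$ leaves $F_i$ with the value $y_i$, so that $K_s(x,y)=\prod_ik_i$. Omitting the argument $x$ of $R_i$ and $I_i$, we claim that
$$\Pr[G_i]\le\frac{p_i(x_i)}{p_i(y_i)}\,e^{s(R_i-I_i)}\,k_i. \tag{4}$$

*Case $x_i=y_i$.* Here $\theta_i(x_i)=0$, so
$$\Pr[G_i]=\prod_{v\ne y_i}e^{-sp_i(v)\delta_i(v)^+}=e^{-sI_i}.$$
Since $k_i=e^{-sR_i}$, (4) holds with equality.

*Case $x_i\ne y_i$.* The condition for $v=y_i$ reads $\theta_i(x_i)\le-\delta_i(y_i)$. If $\delta_i(y_i)\ge0$, it has probability zero and we are done. Otherwise its probability is at most
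$$s\,p_i(x_i)\,|\delta_i(y_i)|=\frac{p_i(x_i)}{p_i(y_i)}\,s\,r_i(x,y_i).$$
The conditions for $v\notin\{x_i,y_i\}$ imply $\theta_i(v)\ge\delta_i(v)$. These weaker conditions are independent of $\theta_i(x_i)$. Their joint probability is $e^{-sI_i}$, because neither $x_i$ nor $y_i$ contributes to $I_i$. On the other hand, $1-e^{-u}\ge ue^{-u}$ gives
$$k_i=(1-e^{-sR_i})\,\frac{r_i(x,y_i)}{R_i}\ge s\,r_i(x,y_i)\,e^{-sR_i}.$$
This proves (4).

Now multiply (4) over all $i$. By (3) and (1), the exponents add up to $s(L(x)-\mu)$. Hence $\Pr[X=x]\le\frac{p(x)}{p(y)}e^{s(L(x)-\mu)}K_s(x,y)$. ∎

*Proof of Theorem 3.2.* (a) Sum $J(x,y)$ over all $x$ and all accepted $y$. The total is $\alpha$. By Lemma 3.4, the accepted $x$ contribute at most $\alpha e^{-s\mu}$, and the rejected $x$ contribute at most $\mu e^{s\alpha}\sigma_s$. Therefore
$$\sigma_s\ge\frac{\alpha(1-e^{-s\mu})}{\mu\,e^{s\alpha}}=\alpha e^{-s}\,\frac{e^{s\mu}-1}{\mu}\ge s\,e^{-s}\alpha .$$

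(b) The feature $F_i$ changes with probability at most $sR_i(x)$, which gives the bound $sB$.

Write $a_i(x)=\mathrm{SHAP}(x,F_i)$. Let $x\sim\Omega$, $v\sim p_i$ and $x'=x[i:=v]$. The pair $(x,x')$ is exchangeable, and $P_ia_i=0$ by Lemma 3.3. By Jensen's inequality,
$$\mathbf E R_i^2\le\mathbf E\big[((a_i(x)-a_i(x'))^+)^2\big]=\tfrac12\mathbf E\big[(a_i(x)-a_i(x'))^2\big]=\mathbf Ea_i^2 .$$
For a fixed order of the features, the increments of $L_S(x)$ are martingale differences, so their second moments add up to $\mathrm{Var}(L)$. Averaging over the orders and using Jensen's inequality again,
$$\mathbf E\sum_iR_i^2\le\mathbf E\sum_ia_i^2\le\mathrm{Var}(L). \tag{5}$$
Thus $\mathbf E_{\rm rej}\sum_iR_i^2\le\alpha$, and $B\le\sqrt{n\alpha}$ by Cauchy–Schwarz.

Finally, for every $t$ the entity $z=x^t[i:=x_i]$ has distribution $\Omega$. By (2),
$$\mu\,\mathbf E_{\rm rej}R_i\le\mathbf ER_i\le\Pr\big[L(z)=1,\ L(z[i:=v])=0\big]=\mu\,\mathbf E_{\rm rej}\,\mathrm{COUNTER}(x,F_i).\qquad∎$$

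For example, take any classifier with $n=10000$ features that accepts half of the population. At intensity $1$ the intervention changes at most $71$ features on average, and reverses at least $18\%$ of the rejections. For a decision tree of depth $d$ we also have $B\le d$, since every entity has at most $d$ non-zero COUNTER-scores.

Three examples over uniform bits show the limits of the theorem.

- For parity, every score of a rejected entity is $1/(2n)$, and $\sigma_s\to(1-e^{-s})\alpha$ as $n\to\infty$. So the first-order term $s\alpha$ in (a) is exact, and $1/e$ cannot be replaced by a constant above $1-1/e$.
- For majority, any method must change $\Omega(\sqrt n)$ features on average to reverse a constant fraction of the rejections.
- For majority with $n$ odd, the entity $\langle1,\dots,1\rangle$ has all scores equal to $1/(2n)$, but needs more than $n/2$ changes. So the average over entities is necessary.

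**Remark 3.5.** Lemma 3.4 did not use that $L$ is Boolean. Let $L$ be a risk score with values in $[0,1]$, and let $s=1/2$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$\sum_{x,y}J(x,y)\big((1-L(y))-(1-L(x))\big)\ge\mathbf E\big[(1-e^{s(L-\mu)})(1-L)\big]\ge(s-s^2)\,\mathrm{Var}(L).$$
Since $J(x,y)\le e^sp(x)K_s(x,y)$, the intervention applied to $x\sim\Omega$ satisfies $\mathbf E\,(L(x)-L(y))^+\ge\mathrm{Var}(L)/7$.

## 4 The SHAP-Score and Actual Causes

Every successful intervention exhibits an actual cause. Apply its changes one at a time and stop when the outcome first becomes $0$. The last changed feature is an actual cause, and the earlier changes form its contingency.

One explanation does this with probability at least $\alpha/e$. We show next that almost all rejections are reversed if the customer may ask for a new explanation a bounded number of times. Start from a random rejected entity and repeat the intervention, with the scores of the current entity, until it is accepted. Let $\tau$ be the number of rounds and $N_i$ the number of times that $F_i$ changes.

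**Theorem 4.1.** *Let $0<s\le1$. There is an event $G$, which may depend on auxiliary coins, such that $\Pr[G]\ge1-s/2$ and, for all $k$ and $i$,*
$$\Pr[G,\ \tau>k]\le e^{-ks\alpha},\qquad \mathbf E[N_i\mathbf 1_G]\le\frac{1+s}{\alpha}\,\mathbf E_{\rm rej}R_i .$$

*Proof.* For rejected $x$, let $K'(x,y)=e^{-s\alpha}J(x,y)/p(x)$. By Lemma 3.4,
$$K'(x,y)\le K_s(x,y),\qquad\sum_{x:L(x)=1}p(x)K'(x,y)\le e^{-s\alpha}p(y). \tag{6}$$
*Mark* a step from $x$ to $y$ with probability $1-K'(x,y)/K_s(x,y)$. Let $G$ be the event that no step is marked.

Let $q_k(x)$ be the probability that $\tau>k$, the first $k$ steps are unmarked, and they lead to $x$. It vanishes on accepted entities. Induction with (6) gives
$$q_k(x)\le e^{-ks\alpha}\,p(x)/\mu .$$
Summing over $x$ proves the first inequality. The second follows from
$$\mathbf E[N_i\mathbf 1_G]\le\sum_{k,x}q_k(x)\,sR_i(x)\le\frac{s}{1-e^{-s\alpha}}\,\mathbf E_{\rm rej}R_i$$
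and $u/(1-e^{-u})\le1+u$.

It remains to bound $\Pr[G]$. The total mass of $J$ is $1$, and the accepted $x$ carry at most $\alpha e^{-s\mu}$ of it. So step $k+1$ is the first marked step with probability
$$\sum_xq_k(x)\Big(1-\sum_yK'(x,y)\Big)\le e^{-ks\alpha}\Big(1-e^{-s\alpha}\,\frac{1-\alpha e^{-s\mu}}{\mu}\Big).$$
Sum over $k\ge0$ and use $1-\alpha e^{-s\mu}=\mu+\alpha(1-e^{-s\mu})$. This gives
$$\Pr[G]\ge\frac{1-e^{-s\mu}}{s\mu}\cdot\frac{s\alpha}{e^{s\alpha}-1}\ge\Big(1-\frac{s\mu}2\Big)\Big(1-\frac{s\alpha}2\Big)\ge1-\frac s2.\qquad∎$$

With $s=\varepsilon$, the rejection is reversed with probability at least $1-\varepsilon$ within $\lceil\ln(2/\varepsilon)/(\alpha\varepsilon)\rceil$ rounds. This number does not depend on $n$.

We now turn to contingency sets. For rejected $x$, let $\gamma(x)$ be the smallest size of a contingency of any actual cause. Let $p_{\min}=\min_{i,v}p_i(v)$.

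**Theorem 4.2.** *For every product space and every classifier,*
$$\mathbf E_{\rm rej}[1+\gamma(x)]\le\frac B\alpha,\qquad \mathbf E_{\rm rej}\max_i\mathrm{RESP}(x,F_i)\ge\frac{p_{\min}\,\alpha}{B}.$$
*For binary features the first inequality reads*
$$\mathbf E_{\rm rej}\,\gamma(x)\le\frac1\alpha\,\mathbf E_{\rm rej}\sum_i\mathrm{SHAP}(x,F_i)^- . \tag{7}$$
*Equality holds in (7) for every rule "reject if at least $k$ features equal 1", over every product space.*

*Proof.* Let $d(x)$ be the Hamming distance from $x$ to the accepted entities. For rejected $x$ we have $d(x)=1+\gamma(x)$. Indeed, an actual cause and its contingency produce an accepted entity. Conversely, each change on the way to a nearest accepted entity is an actual cause, with the other changes as its contingency.

Send a flow $\varphi(x,x')=p(x)r_i(x,v)$ from $x$ to $x'=x[i:=v]$. The flow leaving $x$ is $p(x)\sum_iR_i(x)$. Since $p(x')p_i(x_i)=p(x)p_i(v)$, the flow entering $x$ is $p(x)\sum_iI_i(x)$. By (3) and (1), the difference is $p(x)(L(x)-\mu)$. Therefore
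$$\alpha\mu\,\mathbf E_{\rm rej}\,d=\sum_xp(x)(L(x)-\mu)\,d(x)=\sum_{x,x'}\varphi(x,x')\big(d(x)-d(x')\big)\le\mu B.$$
The last step holds because $d(x)-d(x')$ is at most $1$ for rejected $x$, and at most $0$ for accepted $x$.

A cause with a contingency of size $\gamma(x)$ has RESP-score at least $p_{\min}/d(x)$. Jensen's inequality now gives the second bound. For binary features and rejected $x$, (1) gives $\sum_iR_i(x)=\alpha+\sum_i\mathrm{SHAP}(x,F_i)^-$, which yields (7).

For a counting rule, $\Phi$ is monotone by (2), so all flow turns a $1$ into a $0$. Here $d(x)=(\sum_ix_i-k+1)^+$. It drops by exactly $1$ along such an edge if $x$ is rejected, and stays $0$ otherwise. So equality holds. ∎

For an illustration, let $L=F_1\vee F_2$ over uniform bits, so $\alpha=1/4$. Among the three rejected entities, only $\langle1,1\rangle$ needs a non-empty contingency, and the left side of (7) is $1/3$. Each of the other two has one negative score, equal to $-1/8$, and the right side is $4\cdot\frac23\cdot\frac18=\frac13$.

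Negative scores thus have a causal meaning. In particular, with binary features, if no rejected entity has a negative score, then every rejected entity has a counterfactual cause.

## 5 Comparison with Other Explanations

In this section the features are uniform bits. For weights $w_0,\dots,w_{n-1}\ge0$, let
$$\mathrm{SCORE}_w(x,F_i)=\sum_\ell w_\ell\,\mathrm{SHAP}(x,F_i,\ell).$$
Let $\sigma^w_s$ be the success probability when each $F_i$ is flipped with probability $1-\exp(-s\,\mathrm{SCORE}_w(x,F_i)^+)$.

This family contains COUNTER and the Banzhaf score, and neither satisfies Theorem 3.2(a) with any constant. For majority, all COUNTER-scores vanish on a $1-O(n^{-1/2})$ fraction of the rejected entities. For parity, the Banzhaf scores are $\pm2^{-n}$. Among the weights that do satisfy the guarantee, even just to first order, those of Shapley give the smallest scores.

**Proposition 5.1.** *Suppose that $\liminf_{s\to0}\sigma_s^w/(s\alpha)\ge1$ for every classifier on $n$ features. Then, for every classifier,*
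$$\mathbf E\sum_i\mathrm{SCORE}_w(x,F_i)^2\ge\mathbf E\sum_i\mathrm{SHAP}(x,F_i)^2 .$$
*Equality holds for all classifiers only if $\mathrm{SCORE}_w=\mathrm{SHAP}$.*

*Proof.* Let $\chi_U(x)=\prod_{j\in U}(-1)^{x_j}$ and $k=|U|\ge1$. The conditional expectation of $\chi_U$ given $x_S$ is $\chi_U$ if $U\subseteq S$, and $0$ otherwise. So the score of $F_i$ for the function $\chi_U$ is $0$ if $i\notin U$, and is $m_k\chi_U/k$ if $i\in U$, where
$$m_k=\frac kn\sum_{\ell=k-1}^{n-1}w_\ell\binom{\ell}{k-1}\Big/\binom{n-1}{k-1}.$$
The map $w\mapsto m$ is triangular and invertible, and $w\equiv1$ gives $m\equiv1$.

For $L=(1+\chi_U)/2$, the scores of a rejected entity are non-negative and add up to $m_k/2=m_k\alpha$. Thus $\sigma^w_s\le s\,m_k\alpha$, and the hypothesis forces $m_k\ge1$. For a general $L=\sum_U\hat L(U)\chi_U$, orthonormality gives
$$\mathbf E\sum_i\mathrm{SCORE}_w(x,F_i)^2=\sum_{U\ne\emptyset}\frac{m_{|U|}^2\,\hat L(U)^2}{|U|}.$$
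This proves the inequality. Equality for all parities forces $m\equiv1$. ∎

Explanations are often reduced to their top-ranked features. This can lose the guarantee, even if the list is very long.

**Proposition 5.2.** *Let $m,b$ be odd and $n=mb$. Let $L$ be the majority of the majorities of $m$ consecutive blocks of $b$ features. Rank the features by their SHAP-scores, breaking ties by index. For all but an $O(m^{-1/2}+me^{-b/18})$ fraction of the rejected entities, no change to the top $\lfloor n/(3m)\rfloor$ features reverses the outcome.*

*Proof.* By Lemma 3.3 and monotonicity, features equal to $1$ have positive scores and the others have negative scores. By symmetry, the ones in a block all have the same score. So the ranking lists the ones block by block.

By Hoeffding's inequality, with conditional probability at least $1-2me^{-b/18}$ every block has at least $b/3$ ones. Then the top $\lfloor b/3\rfloor$ features lie in a single block. Changing one block can reverse the outcome only if exactly $(m+1)/2$ blocks vote $1$, which has conditional probability $O(m^{-1/2})$. ∎

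With $m\approx\log n$, the top $\Theta(n/\log n)$ features almost never suffice. On the same classifier, the SHAP-intervention changes fewer than $\sqrt n$ features on average and succeeds with probability at least $1/(2e)$.

## 6 Probability Spaces and Algorithms

### 6.1 The Product Space

Computing SHAP-scores exactly over the product space is #P-hard [1]. The intervention, however, can be sampled in polynomial time with a black-box classifier.

**Sampling Algorithm.** Draw $t$ uniformly from $[0,1]$, draw $z=x^t$, and evaluate $L(z[i:=v])$ for all $i$ and $v$. Repeat this $m$ times. By (2), the averages estimate each difference $\Phi(x)-\Phi(x[i:=v])$ with expected error at most $m^{-1/2}$. Run the intervention with the resulting rates $\hat r_i(x,v)$.

To analyze this, give each pair $(i,v)$ a Poisson clock of rate $r_i(x,v)$. The intervention lets $F_i$ take the value of its first clock that rings before time $s$, if there is one. The exact and estimated clocks can be coupled to agree except with probability
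$$s\,\mathbf E\sum_{i,v}|r_i(x,v)-\hat r_i(x,v)|\le sn/\sqrt m .$$
So $\lceil(sn/\varepsilon)^2\rceil\sum_i|D_i|$ calls to $L$ suffice for total variation error $\varepsilon$.

### 6.2 Spaces with Correlations

Some assumption on $\Omega$ is unavoidable. Take majority, and the empirical distribution of the two entities $\langle0,\dots,0\rangle$ and $\langle1,\dots,1\rangle$. Then $\alpha=1/2$, but no change of fewer than $n/2$ features reverses the rejection.

**Definition 6.1.** A *context* for $\Omega$ is a random variable $Z$, jointly distributed with $x\sim\Omega$, given which the features are independent. It has *quality* $\kappa$ if $\mathbf E\,\mathrm{Var}(f\mid Z)\ge\kappa\,\mathrm{Var}(f)$ for all real functions $f$ on entities.

To explain $x$, draw $Z$ given $x$. Then compute the scores and the intervention over the product space $\Omega(\cdot\mid Z)$, omitting values of probability zero.

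**Theorem 6.2.** *With a context of quality $\kappa$, for every classifier, the intervention reverses a random rejection with probability at least $\kappa\,se^{-s}\alpha$. It changes at most $s\sqrt{n\alpha}$ features on average.*

*Proof.* Let $y$ be the result of the intervention. Theorem 3.2(a) gives
$$\Pr[L(x)=1,\ L(y)=0\mid Z]\ge se^{-s}\,\mathrm{Var}(L\mid Z),$$
which is also true when $L$ is constant given $Z$. Average over $Z$ and divide by $\mu$. By (5), $\mathbf E\sum_iR_i^2\le\mathbf E\,\mathrm{Var}(L\mid Z)\le\mu\alpha$, and the size bound follows as before. ∎

Two standard families have contexts whose quality does not depend on $n$. Let the *gap* of $\Omega$ be the largest $\lambda$ such that
$$\lambda\,\mathrm{Var}(f)\le\sum_i\mathbf E\,(f-P_if)^2\quad\text{for all }f.$$
This is the spectral gap of the continuous-time Gibbs sampler. It says that the COUNTER-scores of a function cannot all be small unless its variance is small.

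**Proposition 6.3.** *(a) A strictly positive Markov network with maximum degree $\Delta\ge1$ and gap $\lambda$ has a context of quality*
$$\frac{\lambda}{4(\Delta+1)(\lambda+\Delta^2)} .$$

*(b) Let $p(x)\propto\exp(\frac12x^{\top}Wx+h^{\top}x)$ on $\{-1,1\}^n$, where the eigenvalues of the symmetric matrix $W$ lie in an interval of length $\beta<1$. This space has a context of quality $1-\beta$.*

Both parts follow from known techniques, and we give the proofs in the Appendix. Both contexts are easy to sample given $x$. The first uses only the single-feature conditional distributions that COUNTER already needs.

The gap condition is necessary for a good context. By the Efron–Stein inequality applied given $Z$,
$$\mathbf E\,\mathrm{Var}(f\mid Z)\le\sum_i\mathbf E\,\mathrm{Var}(f\mid Z,x_{[n]\setminus\{i\}})\le\sum_i\mathbf E\,(f-P_if)^2,$$
so $\lambda\ge\kappa$. Thus positive Markov networks of bounded degree have contexts of constant quality exactly when their gap is bounded away from zero.

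### 6.3 Structural Causal Models

If changes propagate from a feature to its descendants, no bound on the correlations is needed. Suppose that $F_i=g_i(\text{parents of }F_i,\ U_i)$ along an acyclic graph, with independent finite noise variables $U_i$ [18]. Every distribution on entities has such a representation.

Apply Theorem 3.2 to $L$ as a function of $U_1,\dots,U_n$. Suppose that the intervention changes the noise variables in a set $T$, and that the new entity is $y$. By induction along the graph, $y$ is also the result of the intervention $do(F_T=y_T)$ under the *original* noise. So, at intensity $1$, the SHAP-scores of the noise variables yield an intervention in Pearl's sense, on at most $\sqrt{n\alpha}$ features on average, that reverses a random rejection with probability at least $\alpha/e$.

## 7 Discussion

The SHAP-score was designed to divide a prediction fairly among the features. We have shown that over a product space it also prescribes a small and effective intervention, and that it bounds the contingency sets on which RESP is based. This is consistent with the negative results in [5, 7], which concern chosen entities. Our guarantee holds for every classifier, but for a random entity, and it uses the magnitudes of the scores rather than only their order.

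Several questions remain. The best constant at intensity $1$ lies between $1/e$ and $1-1/e$. We do not know whether the number of rounds in Theorem 4.1 can be made polylogarithmic in $1/\varepsilon$. We have not modeled which changes a customer can actually carry out. Finally, the scores in Sec. 6.2 are computed within a context. It is open whether the conditional SHAP-scores over a weakly correlated space have a similar guarantee.

## Appendix A: A Context for Markov Networks

We prove Proposition 6.3(a). The two estimates below are the detectability lemma [19] and Gao's union bound [20], applied to conditional expectations.

Color the graph properly with $\Delta+1$ colors. Let $Z$ consist of a uniformly random color $c$ and the values of all features of the other colors. The features of color $c$ are pairwise non-adjacent, hence independent given $Z$. So $Z$ is a context.

In $L^2(\Omega)$, the $P_i$ are orthogonal projections, and $P_i$ commutes with $P_j$ if $i,j$ are non-adjacent. The product $\Pi_c$ of the $P_i$ of color $c$ is the conditional expectation given the other colors. Let $f$ have mean zero. Then
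$$\mathbf E\,\mathrm{Var}(f\mid Z)=\frac{V}{\Delta+1},\qquad\text{where }V=\sum_c\|(1-\Pi_c)f\|^2 .$$
Number the features color by color. Let $f_0=f$, $f_j=P_jf_{j-1}$ and $u_j=f_{j-1}-f_j$. By Pythagoras,
$$Q:=\sum_j\|u_j\|^2=\|f\|^2-\|f_n\|^2.$$

Fix $i$. The norm $\|(1-P_i)f_j\|$ is zero at $j=i$. At a later step $j$ it does not grow if $j$ is non-adjacent to $i$, and it grows by at most $\|u_j\|$ otherwise. Hence $\|(1-P_i)f_n\|^2\le\Delta\sum_{j\sim i}\|u_j\|^2$. Sum over $i$ and apply the gap to $f_n$, which has mean zero. This gives $\lambda\|f_n\|^2\le\Delta^2Q$, that is,
$$Q\ge\frac{\lambda}{\lambda+\Delta^2}\,\|f\|^2 .$$

Let $d_c$ be the sum of the $u_j$ of color $c$. It lies in the range of $1-\Pi_c$, and $\sum_c\|d_c\|^2=Q$, again by Pythagoras. Therefore
$$Q\le2\langle f,f-f_n\rangle=2\sum_c\langle(1-\Pi_c)f,\,d_c\rangle\le2\sqrt{VQ}.$$
So $V\ge Q/4$, which proves the claim. ∎

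## Appendix B: A Context for Ising Models

We prove Proposition 6.3(b), using the decomposition of [21]. Adding a multiple of the identity to $W$ does not change the distribution, so assume $0\preceq W\preceq\beta I$. Let $Z=W^{1/2}x+g$, where $g$ is an independent standard Gaussian vector. The joint density of $(x,Z)$ is proportional to
$$\exp\big((h+W^{1/2}z)^{\top}x-|z|^2/2\big).$$
So $Z$ is a context, and the conditional covariance matrix $C(z)$ of $x$ is diagonal, with $C(z)\preceq I$.

The negative logarithm of the density of $Z$ has Hessian
$$I-W^{1/2}C(z)W^{1/2}\succeq(1-\beta)I.$$
For such a density, the Brascamp–Lieb inequality [22] states that $\mathrm{Var}(\psi(Z))\le\mathbf E|\nabla\psi(Z)|^2/(1-\beta)$ for smooth square-integrable $\psi$.

Take $\psi(z)=\mathbf E[f\mid Z=z]$. Then $\nabla\psi=W^{1/2}\,\mathrm{Cov}(x,f\mid Z=z)$. By Cauchy–Schwarz and $C(z)\preceq I$, we get $|\nabla\psi|^2\le\beta\,\mathrm{Var}(f\mid Z=z)$. Hence
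$$\mathrm{Var}(f)=\mathbf E\,\mathrm{Var}(f\mid Z)+\mathrm{Var}(\psi(Z))\le\frac{\mathbf E\,\mathrm{Var}(f\mid Z)}{1-\beta}.\qquad∎$$
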